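# Fair Contextual Bandits Behind a Lottery: Exact Schedules and Policy Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who share an AI system see whom it selects, and they react to the pattern. We show that a contextual bandit algorithm can learn who is good at which task while its entire sequence of selections is distributed *exactly* as a fair lottery, without knowing the context distribution. When losses depend arbitrarily on all past selections, our algorithm selects among $K$ users i.i.d. uniformly and has *policy regret* $O(\sqrt{KT\ln N})$ against the fair mixtures of $N$ policies. We also treat fully adaptive losses, which may depend on past contexts too. With $M$ contexts and any minimum rate $v\le 1/K$, an exact lottery is then compatible with regret $\tilde O(K\sqrt{MT})$. Conversely, sublinear policy regret forces the selections to approach a lottery in total variation.

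## 1 Introduction

Consider a system that hands out tasks to several workers, one task per round. It wants to match tasks to skills, and it owes every worker a minimum share. Chen et al. [1] model this as a contextual bandit with i.i.d. contexts and adversarial losses, in which each arm must be selected with marginal probability at least $v$. If the context distribution is known, they meet this requirement with regret $O(\sqrt{TMK\ln K})$. If it is unknown, they allow an average violation of $\tilde O(\sqrt{M/T})$.

The motivation for the requirement is that people react to how they are treated. They tire, compare themselves with others, and lose trust. Ordinary regret ignores this, because it charges the benchmark for reactions that the learner provoked. The counterfactual measure is policy regret, which in general cannot be made sublinear against unbounded memory [3].

Fairness offers a way around this obstacle. Under every policy that gives equal shares, the *schedule* $(i_1,\dots,i_T)$ of selected users is i.i.d. uniform. A learner whose schedule has this law provokes the same reactions as the benchmark. Approximate fairness does not suffice, since an error of $T^{-1/2}$ per round can change the law of the schedule by a constant in total variation.

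Can a learner control the joint law of its schedule when it does not know the context distribution and must keep adapting to the losses? We prove that it can.

- **Theorem 1.** If users react to the schedule with unbounded memory, an explicit algorithm has an exactly i.i.d. uniform schedule and policy regret $O(\sqrt{KT\ln N})$. The context space is arbitrary. With $M$ contexts, this equals the rate that [1] obtains for ordinary regret with a known distribution.
- **Theorem 2.** In the fully adaptive model of [1], for every $v\le1/K$, some algorithm honors an exact lottery of rate $v$ and has regret $O(K\sqrt{MT}\log^5T)$. At $v=1/K$, nothing the users do can change the law of its schedule.

Neither result needs a strictly feasible policy. Section 6 shows that several natural strengthenings are impossible.

## 2 Problem Definition

There are $K\ge2$ arms and a minimum rate $v\in(0,1/K]$. In round $t=1,\dots,T$:

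1. A context $j_t$ is drawn from an **unknown** distribution $q$, independently of the past. The environment chooses $l_t\in[0,1]^K$.
2. The learner sees $j_t$ and selects an arm $i_t$.
3. The learner incurs and observes $l_t(i_t)$.

A policy is a kernel $\pi(i|j)$, and $q\pi$ is the law it induces on arms. The policy is *fair* if $q\pi(i)\ge v$ for all $i$. For a class of fair comparators,
$$\mathrm{Reg}=\max_{\pi^*}\ \mathbb E\sum_t\big(l_t(i_t)-\langle\pi^*(\cdot|j_t),l_t\rangle\big).$$

**Lottery fairness.** Let $\nu=(1-Kv,v,\dots,v)$ on $\{0,1,\dots,K\}$. An algorithm is *lottery-fair* for a class of environments if it also issues *tickets* $Y_t$ such that:

- $i_t=Y_t$ whenever $Y_t\neq0$;
- $Y_1,\dots,Y_T$ are i.i.d. with law $\nu$, for every $q$ and every environment in the class.

Thus $\Pr(i_t=i)\ge v$ in every round, and each user's waiting times and counts are at least as good as under the lottery. At $v=1/K$ we drop the symbol $0$, and the definition says that the schedule is i.i.d. uniform.

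When $q$ is known, the algorithm of [1] plays a fair policy $p_t$ in every round. It is then lottery-fair: issue ticket $i_t$ with probability $v/(qp_t)(i_t)$, and ticket $0$ otherwise. Our aim is to keep this property without knowing $q$.

**Environments.** A *fully adaptive* environment may choose $l_t$ using $j_t$ and all past contexts, arms and tickets. A *reactive* environment has $l_t(i)=f_t(i_{<t};j_t,i)$ for arbitrary functions $f_t$ fixed in advance. Its *policy regret* is
$$\mathrm{PReg}=\max_{\pi^*}\ \mathbb E\sum_t\big(f_t(i_{<t};j_t,i_t)-f_t(i^*_{<t};j_t,i^*_t)\big),\qquad i_t^*\sim\pi^*(\cdot|j_t).$$
If $v=1/K$ and the algorithm is lottery-fair, then $i_{<t}$ and $i^*_{<t}$ have the same law, and both are independent of $(j_t,i_t^*)$. Hence
$$\mathrm{PReg}=\mathrm{Reg}.\tag{1}$$

**Notation.** A *bag* is a multiset, and $\mathrm{TV}$ is total variation distance. To *move* a symbol $A$ from a law $\alpha$ to a law $\beta$, keep it with probability $\min\{1,\beta(A)/\alpha(A)\}$, and otherwise redraw it proportionally to $(\beta-\alpha)_+$. If $A\sim\alpha$, the result has law $\beta$ and differs from $A$ with probability $\mathrm{TV}(\alpha,\beta)$.

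If $\hat q$ is the empirical law of $m$ i.i.d. samples and $\pi$ is a fixed kernel with $k$ outputs, a variance bound and Cauchy–Schwarz give
$$\mathbb E\,\mathrm{TV}(\hat q\pi,q\pi)\le\tfrac12\sqrt{k/m}.\tag{2}$$

Both algorithms play the lottery in round 1 and then restart on *epochs* $\{n+1,\dots,2n\}$, for $n=1,2,4,\dots$. Within an epoch, $\hat q$ is the empirical law of the first $n$ contexts. In the analysis we pad the last epoch with zero losses.

## 3 Background

**Fair and Constrained Bandits.** Minimum selection rates were studied without contexts in [5, 6, 7] and with contexts in [1], the closest earlier work. Results for general constrained contextual bandits control cumulative costs [8, 9, 10]. Stradi et al. [11] satisfy unknown constraints in every episode with high probability. They assume a strictly feasible policy and show that dependence on its margin is unavoidable in their setting. Here the margin is $1/K-v$, which vanishes at equal shares. None of these guarantees for unknown distributions prescribes the joint law of the actions.

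**Policy Regret.** Arora et al. [3] show that policy regret against constant arms is linear under unbounded memory. It is of order $T^{2/3}$, up to logarithms, already with memory one [4]. Our comparators are fair contextual policies, which is why these barriers can be avoided.

**Exact Simulation.** Lemma 1 below is the independence argument of online conformal prediction [12]. Ranks also give exact demographic parity in batch regression [13]. Rearranging samples without changing their law underlies universal steganography [14] and replica–surrogate matching [15]. Covert bandits [16] constrain an observer's signals approximately. Our difficulty is that the policy is learned from the same samples, in an order-dependent way, which breaks exchangeability.

We borrow two further ideas. Schneider and Zimmert [17] subsample feedback to remove dependencies. The minimax and posterior-mean argument in Section 5.3 follows [18, 19, 20].

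## 4 Algorithm

In this section $v=1/K$, the environment is reactive, and the context space is arbitrary. We are given a set $\Pi$ of $N\ge2$ policies and compete with its fair mixtures. For a fixed policy, the following lemma already produces a lottery.

**Lemma 1.** *Let $(j_u,Z_u)$ be i.i.d. pairs, where $Z_u\sim\mu$ takes $k$ possible values. Let $\hat\mu_u$ be the empirical law of $Z_1,\dots,Z_u$, and obtain $W_u$ by moving $Z_u$ from $\hat\mu_u$ to $\nu$. Then $W_1,\dots,W_m$ are i.i.d. $\nu$ and independent of the bag of the first $m$ pairs. Moreover,*
$$\Pr(W_m\ne Z_m)\le \mathrm{TV}(\mu,\nu)+\tfrac12\sqrt{k/m}.$$

*Proof.* By induction, $W_{<m}$ is independent of the previous bag and the new pair. Given $W_{<m}$ and the new bag, the new pair is therefore uniform in that bag. So, conditionally, $Z_m\sim\hat\mu_m$ and $W_m\sim\nu$. The bound follows from (2). ∎

We apply Lemma 1 to a growing pool of contexts, while running a variant of Exp4 [2] on censored feedback. The censoring keeps the pool i.i.d. given everything that Exp4 has seen.

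> **Algorithm 1** (one epoch). Start with uniform weights $w$ on $\Pi$, an empty pool, and $\eta=\sqrt{\ln N/(Kn)}$. For each block of $K$ rounds:
>
> 1. Let $\pi$ be the $w$-mixture. Give each pooled context $j$ a fresh label drawn from $\pi(\cdot|j)$.
> 2. In round $t$, add $j_t$ to the pool with label $A_t\sim\pi(\cdot|j_t)$. Let $\hat\mu_t$ be the empirical law of the pool's labels. Obtain $i_t$ by moving $A_t$ from $\hat\mu_t$ to $\nu$.
> 3. After the block, let $m$ be the pool size and $C_i$ the count of label $i$. If $m<2K$, skip steps 4–6. Otherwise set $\theta=K/(2m)$.
> 4. For each arm $i$ played in the block, let $t_i$ be its last round, $a_i=\min\{1,K\hat\mu_{t_i}(i)\}$ and $b_i=\frac12(1-(1-\theta)^{C_i})$. If $A_{t_i}=i$, set the flag $F_i=1$ with probability $b_i/a_i$. All other flags are $0$.
> 5. For every $i$, draw $R_i$ from its conditional law given $F_i$ in model (3) below. Delete $R_i$ pooled contexts of label $i$, including $j_{t_i}$ if $F_i=1$ and choosing the rest uniformly.
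> 6. Update $w(\pi')\propto w(\pi')\exp(-\eta\,\tilde l(\pi'))$, with $\tilde l$ as in (4).
>
> Play uniformly in the fewer than $K$ leftover rounds.

The model in step 5 is independent across arms:
$$R_i\sim\mathrm{Bin}(C_i,\theta),\qquad F_i=\mathbf 1\{i\text{ was played}\}\,\mathbf 1\{R_i\ge1\}\,\zeta_i,\qquad \zeta_i\sim\mathrm{Bernoulli}(1/2).\tag{3}$$

For step 6, let $h(z)=\int_0^1(1-\theta zu)^{m-1}du$. If $x$ rounds of the block follow round $t$, put $c_t=\frac14(1-1/K)^x\,h(1/K)$. With $S=\{i:\hat q\pi(i)>1/K\}$, define
$$\hat l(\pi')=\sum_{i:F_i=1}\frac{l_{t_i}(i)\,\pi'(i|j_{t_i})}{c_{t_i}\,\pi(i|j_{t_i})},\qquad \tilde l(\pi')=\hat l(\pi')+3K\,\hat q\pi'(S).\tag{4}$$

The *record* consists of everything before the epoch, together with the arms, flags, numbers $R_i$ and flagged contexts of its completed blocks. It determines the pool size. Because the environment is reactive, it also determines the flagged losses, and hence $w$.

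**Lemma 2.** *Algorithm 1 is well defined. Given the record at the start of a block, the pool is an i.i.d. sample from $q$, and the block's arms are i.i.d. uniform.*

*Suppose the block is not skipped, and let $\mu=q\pi$. Given also the arms, $C$ is multinomial$(m,\mu)$ and $(R,F)$ follows (3). Given also $(R,F)$, the flagged contexts are independent, and $j_{t_i}$ has law $q(dj)\pi(i|j)/\mu(i)$.*

*Proof.* We use induction over blocks. If the pool starts i.i.d., Lemma 1 shows that the arms are i.i.d. uniform and independent of the final labeled pool. This settles skipped blocks and gives the law of $C$.

We next check that $b_i\le a_i$. Let $C'$ be the count of label $i$ just after round $t_i$. If $C'=C_i$, then $K\hat\mu_{t_i}(i)\ge2\theta C_i\ge b_i$. Otherwise another label $i$ arrived later and was not kept. At the first such arrival the pool had some size $m'\ge K$, and $(C'+1)/m'>1/K$. Hence $C'\ge1$ and $K\hat\mu_{t_i}(i)\ge KC'/m'>1/2\ge b_i$.

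Now condition on the arms and on $C$, and reveal the labels $A_t$ and the flags backward in time. On reaching round $t$ we know the label counts just after it. As in Lemma 1, given these counts and the earlier arms, $A_t\sim\hat\mu_t$. Later labels and arms depend on the past only through these counts. By Bayes' rule, $A_t=i_t$ has conditional probability $\min\{1,K\hat\mu_t(i_t)\}$. So the flags of played arms are independent Bernoulli$(b_i)$ variables, and $(R,F)$ follows (3).

In (3), $R$ is a uniform thinning of a multinomial sample. Given the arms and $(R,F)$, the remaining counts $C-R$ are therefore multinomial$(m-\sum_iR_i,\mu)$. Arms, flags and deletions use only labels and coins. Given those, the contexts are independent, with law $q(dj)\pi(i|j)/\mu(i)$ for label $i$. This gives the law of the flagged contexts. It also shows that the remaining pool is i.i.d. from $q$ given the new record. ∎

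**Theorem 1.** *For $v=1/K$, Algorithm 1 is lottery-fair for reactive environments, and*
$$\mathrm{PReg}=\mathrm{Reg}=O\big(\sqrt{KT\ln N}\big).$$

*Proof.* Fairness is Lemma 2, so by (1) it suffices to bound $\mathrm{Reg}$. Fix a fair mixture $\pi^*$, so that $q\pi^*=\nu$. Consider a block that is not skipped, condition on the record, and put $\delta=\mathrm{TV}(\mu,\nu)$.

*Bias.* We have $h(0)=1$, $0\le h\le1$ and $|h'|\le K/4$. Thus $h(1/K)\ge3/4$ and $c_t\ge1/15$. The ratios $r_i=h(\mu(i))/h(1/K)$ satisfy $|r_i-1|\le\frac K3|\mu(i)-1/K|$.

Given the arms, a played arm $i$ is flagged with probability
$$\tfrac12\big(1-(1-\theta\mu(i))^m\big)=\tfrac K4\,\mu(i)\,h(\mu(i)).$$
Given $i_{<t}$, the event $t_i=t$ has probability $\frac1K(1-1/K)^x$. Write $\lambda_t(\pi',i)=\int q(dj)\,\pi'(i|j)f_t(i_{<t};j,i)$, which lies in $[0,q\pi'(i)]$. Lemma 2 then yields
$$\mathbb E\,\hat l(\pi')=\sum_{t\in\text{block}}\sum_i r_i\,\mathbb E\lambda_t(\pi',i).$$
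Hence $\hat l(\pi)-\hat l(\pi^*)$ underestimates the true loss difference, per round, by at most
$$\sum_i(1-r_i)_+\mu(i)+\sum_i\frac{(r_i-1)_+}K\le\delta+\sum_i\frac{|r_i-1|}K\le2\delta .$$

*Imbalance.* By Lemma 1, playing $i_t$ instead of $A_t$ costs at most $\delta+\frac12\sqrt{K/(m-K)}$. Let $\xi=\max_{\pi'\in\Pi}\mathrm{TV}(\hat q\pi',q\pi')$. Then $\hat q\pi(S)-\hat q\pi^*(S)\ge\delta-2\xi$, so the penalty in (4) pays for the total of $3\delta$ per round. The block's regret is at most
$$\mathbb E\big[\tilde l(\pi)-\tilde l(\pi^*)\big]+6K\xi+\tfrac K2\sqrt{K/(m-K)}.\tag{5}$$

*Variance.* By (3), $\mathbb EF_i\le K\mu(i)/4$. For $i\ne i'$, we have $\mathbb EF_iF_{i'}\le\frac14\mathbb ER_iR_{i'}\le K^2\mu(i)\mu(i')/16$. Therefore
$$\mathbb E\,\hat l(\pi')^2\le15^2\Big(\frac K4\sum_i\int q(dj)\frac{\pi'(i|j)}{\pi(i|j)}+\frac{K^2}{16}\Big).$$
The $w$-average of the right side is $O(K^2)$. For nonnegative losses, exponential weights satisfies
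$$\sum_{\text{updates}}\big(\tilde l(\pi)-\tilde l(\pi^*)\big)\le\frac{\ln N}\eta+\frac\eta2\sum_{\text{updates}}\sum_{\pi'}w(\pi')\tilde l(\pi')^2.$$
So the first terms of (5) sum to $O(\sqrt{Kn\ln N})$.

*Remaining terms.* The variable $\xi$ is a maximum of $N2^K$ centered empirical means of $[0,1]$ variables. Hoeffding's lemma gives $\mathbb E\xi\le\sqrt{\ln(N2^K)/(2n)}$.

The number of deletions in a block has conditional mean and variance at most $K/2$. By Chebyshev's inequality, after $B$ blocks the pool has size at least $BK/4$, except with probability $8/(BK)$. For $B\ge4$ the next block is then not skipped, and the last term of (5) is at most $K/\sqrt B$. These terms, the skipped blocks and the leftover rounds cost $O(\sqrt{Kn})$ in total. Summing over epochs completes the proof. ∎

With $M$ contexts, take $\Pi$ to be all $K^M$ deterministic policies. The weights then factor over contexts, the algorithm runs in polynomial time, and $\mathrm{PReg}=O(\sqrt{TMK\ln K})$.

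## 5 Fully Adaptive Losses

A fully adaptive environment knows the pool and can encode it in the losses, so Lemma 2 fails. We will instead balance each change of policy using only contexts that arrive *after* the change. In this section there are $M$ contexts, $v\le1/K$ is arbitrary, and $k=K+1$.

### 5.1 Changing Plans Invisibly

A *plan* at time $s$ is a randomized online procedure, with a specified current state, that turns $j_{s+1},j_{s+2},\dots$ into outputs. It uses neither $q$ nor losses. Two plans are *equivalent* if their output sequences have the same law for every $q$.

**Lemma 3.** *Suppose that before each round a learner may replace its current plan by an equivalent one, chosen in any way from the history. Then its output sequence has the law of its initial plan.*

*Proof.* Fix $q$ and an output sequence $y$. Consider $\mathbf 1\{\text{the first }s\text{ outputs are }y_{\le s}\}$ times the probability that the current plan outputs $y_{>s}$. Executing a round preserves its conditional mean, because the next context is fresh. A replacement does not change it. It is therefore a martingale, and we compare its initial and final means. ∎

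The next lemma supplies equivalent plans for small changes of policy.

**Lemma 4.** *Let $\rho>0$ and $\sigma$ be kernels with $k$ outputs. There is an online procedure, not depending on $q$, that draws proposals $A_m\sim\sigma(\cdot|j_m)$ and emits labels $Z_m$ with the following properties for every $m$.*

*The bag of $j_{\le m}$ and the sequence $Z_{\le m}$ have the same joint law as in the reference experiment where $Z_u\sim\rho(\cdot|j_u)$ independently. Moreover,*
$$\Pr(Z_m\ne A_m)\le\mathrm{TV}(q\sigma,q\rho)+\tfrac12\sqrt{k\chi^2/m},\qquad\chi^2=\sum_{j,y}q(j)\frac{(\sigma(y|j)-\rho(y|j))^2}{\rho(y|j)}.$$

*Proof.* Let $\mathcal S$ consist of $Z_{<m}$ and the bag of $j_{\le m}$. Let $\gamma$ be the law of $j_m$ given $\mathcal S$ in the reference experiment. It does not depend on $q$, since the contexts are uniformly ordered given their bag. Obtain $Z_m$ by moving $A_m$ from $\gamma\sigma$ to $\gamma\rho$.

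By induction, $(\mathcal S,j_m)$ has its reference law. Given $\mathcal S$ we thus have $A_m\sim\gamma\sigma$ and $Z_m\sim\gamma\rho$, which proves the first property. Also $\Pr(Z_m\neq A_m)=\mathbb E\,\mathrm{TV}(\gamma\sigma,\gamma\rho)$, and we may evaluate this in the reference experiment.

Fix $y$ and let $X_u=\mathbf 1\{Z_u=y\}\big(\sigma(y|j_u)/\rho(y|j_u)-1\big)$. Then $(\gamma\sigma-\gamma\rho)(y)=\mathbb E[X_m|\mathcal S]$. Condition further on $Z_m$ and on the bag of all $m$ pairs. The conditional mean of $X_m$ becomes $\mathbf 1\{Z_m=y\}\sum_uX_u/N_y$, where $N_y$ counts the labels $y$. Given only the bag of pairs, $\Pr(Z_m=y)=N_y/m$. By Jensen's inequality,
$$\mathbb E\big|\mathbb E[X_m|\mathcal S]\big|\le\mathbb E\Big|\frac1m\sum_{u\le m}X_u\Big|\le|(q\sigma-q\rho)(y)|+\sqrt{\mathbb EX_1^2/m}.$$
The second moments sum over $y$ to $\chi^2$, so Cauchy–Schwarz finishes the proof. ∎

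### 5.2 Tracking a Changing Policy

Fix an epoch of length $n$. Put $L=1+\log_2n$ and assume $n\ge MKL^3$. Before each round we receive a kernel $\rho_t$ from contexts to tickets, determined by the history, with entries at least $1/(nk)$. We want lottery tickets that usually agree with proposals drawn from $\rho_t$.

Lemma 4 will follow small fluctuations of $\rho_t$. After a large change we cannot simply abandon the old plan, because the time of the change is adversarial. We keep simulating it on stored contexts, and steer its output by the order in which we feed them. A store can be built only if the old plan needs fewer contexts than arrive. The following layout guarantees this.

**Periods and free rounds.** Let $H$ be the largest power of two not exceeding $n/(MKL^3)$. Cut the epoch into *periods* of $H$ rounds. Each period starts afresh, and we number its rounds $1,\dots,H$.

If $2^a$ is the largest power of two dividing $t$, the *span* of $t$ is $H/2^a$. Thus, for a power of two $\lambda\le H$, the rounds of span at most $\lambda$ are the multiples of $H/\lambda$. The *window* of $t$ is the dyadic interval $(b,b+\text{span}]$ containing it. Round $t$ is *free at $s$* if $b\ge s$. A plan at time $s$ is *light* if it ignores the context in every round that is free at $s$.

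**Phases.** A *phase* starts at a time $s$ with a light plan $G$. At $s=0$, $G$ is the pure lottery. Put $\rho=\rho_{s+1}$. The phase lasts until the period ends, or until just before the first round that violates the entrywise condition
$$|\rho_t-\rho|\le\rho/(2L).\tag{6}$$

**Batches and units.** The phase lays out all of $(s,H]$ in advance. The first $\lceil8\sqrt H\rceil$ rounds, or all rounds if fewer remain, are a warm-up. The rest are cut into *batches* $(a,a+r]$, where $r$ is the largest power of two that divides $a$ and is at most $(a-s)^2/(64H)$.

In a batch, the rounds of span at least $r$ form the *main unit*. The other rounds are grouped by their windows into *minor units*.

**Cells.** Let a unit have rounds $t_1<t_2<\cdots$. Put $\sigma_0=\rho$, $\sigma_u=\rho_{t_u}$ and $u_\ell=2^\ell\lfloor u/2^\ell\rfloor$. Round $t_u$ draws a fresh uniform level $\ell\in\{0,\dots,L-1\}$ and joins the unit's *cell* $(\ell,u_\ell)$. The *target* of this cell is
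$$\rho+L\,(\sigma_{u_\ell}-\sigma_{u_{\ell+1}}).\tag{7}$$
It equals $\rho$ if $u_\ell=0$. Otherwise it is set just before round $t_{u_\ell}$, so before the cell is first used. By (6) it is a kernel. Its average over $\ell$ telescopes to $\rho_{t_u}$.

The phase keeps a bag of contexts, the *store*, which is initially empty. A *plain step* runs $G$ for one round. If the round is not free at $s$, the step feeds $G$ a uniformly random context removed from the store.

> **Algorithm 2** (one phase).
>
> In a warm-up round, draw $A_t\sim\rho_t(\cdot|j_t)$. Store $j_t$ if $t$ is free at $s$, and otherwise feed it to $G$. Output $G$'s ticket.
>
> In a batch round:
>
> 1. Apply Lemma 4 within the round's cell, with $\rho$ and target (7), to get $A_t$ and $Z_t$.
> 2. Apply the procedure of Lemma 1 within the round's unit to turn $Z_t$ into $W_t$.
> 3. Let $\mu_t$ be the law of the ticket under a plain step, given $G$'s state and the store. Obtain $Y_t$ by moving $W_t$ from $\nu$ to $\mu_t$. Perform the plain step conditioned on its output being $Y_t$.
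>
> After each batch, add the contexts of its main unit to the store.

Let $\Phi$ be the plan that runs Algorithm 2 to the end of the period, with every target not yet set equal to $\rho$. If the phase stops at time $s'$, the next phase receives the plan $G'$ obtained from the remainder of $\Phi$ by three changes:

- In the batch in progress, if any, minor units whose windows start at or after $s'$ draw $W_t\sim\nu$ directly.
- Batches not yet begun use plain steps instead of steps 1–3.
- Those batches, and any remaining warm-up rounds, store blanks instead of contexts. A blank drawn from the store is filled with the current round's context.

**Lemma 5.** *This procedure is well defined. For every $q$ and every rule for choosing $\rho_t$, its tickets are i.i.d. $\nu$, and $A_t\sim\rho_t(\cdot|j_t)$ given the past and $j_t$.*

*Suppose further that $q$ and the environment are drawn from a prior under which $(\rho_t)$ is a martingale for the learner's history. Suppose that almost surely $\mathrm{TV}(q\rho_t,\nu)\le\epsilon$ and $q\le\bar q$, for a fixed vector $\bar q$ of total mass at most $4$. Then*
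$$\sum_t\Pr(Y_t\ne A_t)=O\big(L^5K\sqrt{Mn}+L\epsilon n\big).$$

*Proof.* The law of $A_t$ follows from the telescoping in (7).

**Step 1: counting.** Consider a batch of length $r$ that starts at time $s+\tau$. Then $\tau^2\ge64H$ and $r\le\tau^2/(64H)\le\tau/64$. The store size is the number of rounds in $(s,s+\tau]$ that are free at $s$, minus the number that lie in minor units.

Take a power of two $\lambda\in(\tau/4,\tau/2]$. Every round of span at most $\lambda$ in $(s+\tau/2,s+\tau]$ is free at $s$. So there are at least $\tau^2/(8H)-1$ free rounds. Earlier minor units have spans at most $\tau/128$, so they contain at most $\tau^2/(128H)+1$ rounds. The store therefore starts the batch with at least $11\tau^2/(128H)\ge2r$ contexts, and it holds at least $r$ throughout.

Batch lengths never decrease. A batch of length $r$ with $\tau\ge\sqrt{128Hr}$ starts at an odd multiple of $r$, so its successor is longer. Hence there are at most $2+\sqrt{128H/r}$ batches of length $r$. The minor units of span $\lambda$ number at most $H/\lambda$ and contain at most $\lambda$ rounds in total. Using Cauchy–Schwarz for the latter,
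$$\sum_{\text{batches}}\sqrt r+\sum_{\text{units }U}\sqrt{|U|}=O(L\sqrt H).\tag{8}$$

**Step 2: exactness.** By Lemma 3 it suffices to check three kinds of replacement.

*Starting a phase.* When all targets equal $\rho$, the pairs $(j_t,Z_t)$ are i.i.d. The units are disjoint. By Lemma 1, the $W_t$ are i.i.d. $\nu$ and independent of the warm-up contexts and of the main units' bags. Line 3 of Algorithm 2 then has the law of a plain step, and each addition to the store is a fresh i.i.d. sample. So $G$ is fed i.i.d. contexts, and $\Phi$ is equivalent to $G$. In addition, given $G$'s history, the store is an i.i.d. sample.

*Setting a target.* Condition on the level draws. By Lemma 4, the joint law of an unused cell's labels and final bag does not depend on its target. The rest of the plan uses the cell only through these. So the plans are equivalent, even if we count $Z_t$, $W_t$, the store and $G$'s history as outputs.

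*Ending a phase.* Units that have not started still have all targets equal to $\rho$. As in the first case, their $W_t$ are independent lottery draws, and the later additions to the store are fresh samples whose values can be drawn when first needed. So $G'$ is the remainder of $\Phi$ with some internal variables hidden, and the two are equivalent.

The plan $G'$ reads contexts in three kinds of round: those of the main unit in progress, those of minor units with windows starting before $s'$, and those not free at $s$. None of these is free at $s'$. Thus $G'$ is light.

**Step 3: the cost of a phase.** Define the *bias* of a plan run on contexts from $q$ by
$$\beta(G)=\sum_t\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y_t\mid G\text{'s history before }t),\ \nu\big).$$
We claim that, given the learner's history at time $s$,
$$\mathbb E\Big[\sum_{s<t\le s'}\mathbf 1\{Y_t\ne A_t\}+\beta(G')\Big]\le\mathbb E\beta(G)+O\big(L^{7/2}\sqrt{KH}+L\epsilon H\big).\tag{9}$$

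Consider the extended run that follows the real phase until $s'$ and then continues $\Phi$ on fresh contexts, setting no new targets. For a batch round, let $x_t$ be the probability that $W_t\ne A_t$, given $q$ and the past.

Every target $\sigma$ satisfies $\mathrm{TV}(q\sigma,q\rho)\le2L\epsilon$. So the conditional law of $W_t$ is within $x_t+3L\epsilon$ of $\nu$. Consequently the quantity
$$2x_t+3L\epsilon+\mathrm{TV}(\mu_t,\nu)\tag{10}$$
bounds both the conditional probability that $Y_t\ne A_t$ and the distance from $\nu$ of the conditional law of $Y_t$. Hiding variables cannot increase the expectation of this distance. Therefore the left side of (9) is at most $\lceil8\sqrt H\rceil$ plus the expected sum of (10) over the extended run.

By Step 2 and Lemma 3, the labels, the $W_t$, the store and $G$'s history have the same joint law as when all targets are $\rho$. Using (2), Lemma 1 and (8), we get
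$$\sum_t\mathbb E\,\mathrm{TV}(\mu_t,\nu)\le\mathbb E\beta(G)+O(L\sqrt{KH}),\qquad\sum_t\Pr(W_t\ne Z_t)\le\epsilon H+O(L\sqrt{KH}).$$

It remains to count the rounds with $Z_t\neq A_t$. Let $\psi(z)=z-1-\ln z$, so that $\psi(z)\ge(z-1)^2/(2\max\{1,z\})$. For one entry of the martingale and $t\le t'$, we have $\mathbb E\psi(\rho_{t'}/\rho_t)=\mathbb E[\ln\rho_t-\ln\rho_{t'}]$. Hence, for non-overlapping intervals between stopping times,
$$\mathbb E\sum_{[t,t']}\psi(\rho_{t'}/\rho_t)\le\ln(nk)=O(L).\tag{11}$$
This also holds conditionally on the history before the first interval.

Fix a unit $U$ and a level. The nonzero increments in (7) run over non-overlapping intervals. When a target is actually set, both endpoints satisfy (6), and so $((\rho_{t'}-\rho_t)/\rho)^2\le14\,\psi(\rho_{t'}/\rho_t)$. Since $q\le\bar q$, inequality (11) gives $\mathbb E\sum_c\chi_c^2=O(L^3)$, where the sum is over the cells $c$ of this level.

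Let $n_c$ be the number of rounds that could join $c$, so that $\sum_cn_c=|U|$. Apart from $2L\epsilon$ per round, Lemma 4 bounds the expected number of disagreements at this level by
$$\mathbb E\sum_c\sqrt{k\,n_c\,\chi_c^2}=O\big(L^{3/2}\sqrt{K|U|}\big).$$
Summing over the $L$ levels, and over units by (8), proves (9).

**Step 4: summing.** The bias terms in (9) telescope, and the pure lottery has zero bias. If a phase ends before its period does, then $\psi(\rho_{s'+1}/\rho_{s+1})\ge1/(12L^2)$ for some entry. By (11), the expected number of phases is at most $n/H+O(MKL^3)=O(n/H)$. The total cost is thus $O(L^{7/2}n\sqrt{K/H}+L\epsilon n)$, which is the stated bound. ∎

### 5.3 From Tracking to Regret

**Theorem 2.** *For all $M$, $K$ and $v\le1/K$, there is an algorithm that does not know $q$, is lottery-fair for fully adaptive environments, and satisfies*
$$\mathrm{Reg}=O\big(K\sqrt{MT}\,\log^5T\big)$$
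*against all fair policies.*

*Proof.* In epochs with $n<MKL^3$, play the lottery, at cost $n\le\sqrt{MKL^3n}$. For the other epochs, put $c=\ln(2Mn)$ and
$$Q=\big\{q':|\sqrt{q'(j)}-\sqrt{\hat q(j)}|\le\sqrt{c/n}\ \text{ for all }j\big\}.$$
Okamoto's inequality [21] states that the mean $\hat p$ of $n$ Bernoulli$(p)$ samples satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|>a)\le2e^{-na^2}$. So $q\notin Q$ has probability at most $1/n$, and this event costs at most $1$.

Any two members of $Q$ are within $2\sqrt{Mc/n}$ in total variation. All members lie below $\bar q=2\hat q+2c/n$, which has mass at most $4$.

*Reduction to a prior.* By randomly rounding the observed losses, we may assume that losses are binary. The environment in the epoch is then a mixture of deterministic ones, and the learner has finitely many deterministic strategies.

Let $\mathcal L$ be the set of mixed strategies that are lottery-fair for every environment and **every** $q$, including those outside $Q$. It is defined by linear equalities, so it is compact and convex, and it contains the lottery. An *instance* consists of $q\in Q$, a deterministic environment, and a policy $\pi^*$ that is fair for $q$. Regret is linear on $\mathcal L$, so the minimax theorem [22] gives
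$$\min_{\mathcal L}\ \sup_{\text{instances}}\mathrm{Reg}=\sup_{\text{finitely supported priors}}\ \min_{\mathcal L}\ \mathbb E\,\mathrm{Reg}.$$
It thus suffices to find a good member of $\mathcal L$ for each prior.

*The strategy.* Attach tickets to $\pi^*$: after arm $i$, issue ticket $i$ with probability $v/(q\pi^*)(i)$, and ticket $0$ otherwise. Under $q$ this ticket has law $\nu$. Let $\kappa_t$ be the posterior mean, before round $t$, of the resulting joint kernel of arm and ticket. On histories that are impossible under the prior, keep the previous value.

Let $\bar p_t$ be the arm marginal of $\kappa_t$. Let $\rho_t$ be its ticket marginal, mixed with weight $1/n$ of the uniform law. Generate $Y_t$ by Lemma 5. If $Y_t\ne0$, play it. Otherwise draw the arm from $\kappa_t$ given $j_t$ and ticket $0$, or arbitrarily if this law is undefined.

By the first part of Lemma 5, this strategy lies in $\mathcal L$. The second part applies with $\epsilon=2\sqrt{Mc/n}+1/n$. Let $p_t(\cdot|j)$ be the law of $i_t$ given the history and $j_t=j$. Then
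$$\sum_t\mathbb E\,\mathrm{TV}\big(p_t(\cdot|j_t),\bar p_t(\cdot|j_t)\big)\le1+\sum_t\Pr(Y_t\ne A_t)=O(L^5K\sqrt{Mn}).\tag{12}$$

*Its regret.* We work entrywise in $(j,i)$. Put $u_t=\max\{p_t,\bar p_t\}$, and read fractions with $u_t=0$ as zero. Checking the two cases of the maximum gives
$$p_t-\pi^*\le\frac{p_t}{u_t}(\bar p_t-\pi^*)+(p_t-\bar p_t)_+ .$$
Multiply by $q(j)$ and by the loss that arm $i$ would have in context $j$, and sum. The second terms contribute at most (12).

For the first terms, let $I_t=\mathbf 1\{j_t=j,\ i_t=i,\ l_t(i)=1\}$. The ratio $I_t/u_t$ is known after round $t$, when the posterior mean of $\pi^*$ is $\bar p_{t+1}$. So their contribution is
$$\mathbb E\sum_{t,j,i}\frac{I_t}{u_t}(\bar p_t-\bar p_{t+1})\le2\sqrt{\mathbb E\sum_{t,j,i}\frac{I_t\bar p_t}{u_t^2}}\ \sqrt{\mathbb E\sum_{t,j,i}\big(\sqrt{\bar p_t}-\sqrt{\bar p_{t+1}}\big)^2}.$$
Here we used $a-b\le2\sqrt a\,|\sqrt a-\sqrt b|$ and Cauchy–Schwarz.

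The first expectation on the right is at most $Kn$, since $p_t\bar p_t\le u_t^2$. The second is at most $\sum_{t,j}\mathbb E\,\mathrm{KL}(\bar p_{t+1}(\cdot|j)\,\|\,\bar p_t(\cdot|j))$. For a martingale, this sum telescopes to a decrease in entropy, so it is at most $M\ln K$.

The epoch's regret is therefore $O(L^5K\sqrt{Mn})$. Each epoch's tickets are i.i.d. $\nu$ given the earlier epochs, and summing over epochs completes the proof. ∎

## 6 Limits of the Guarantees

**Proposition 1.** *Let $T$ be even.*

*(a) Let $M=K=2$. Suppose an algorithm that does not know $q$ satisfies $\Pr(i_t=i\mid\text{full history})\ge v$ almost surely, for all $t$, $i$, $q$ and environments. Then its worst-case regret is at least $vT$.*

*(b) Let $v=1/K$, $M=K$, and $q$ be uniform. Suppose an algorithm has policy regret at most $R$ in all reactive environments. Under the losses $l_t(i)=\mathbf 1\{i\ne j_t\}$, the first half of its schedule is then within $2R/T$ of the lottery in total variation.*

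*(c) For fixed $v<1/K$, the worst-case policy regret against all fair policies is at least $(1/4-o(1))T$, even with one context.*

*Proof.* (a) Use $l_t(i)=\mathbf 1\{i\ne j_t\}$. All distributions $q$ of full support give the same null sets of histories. So, almost surely, the constraint holds for all rational $q$ of full support at once. This forces $p_t(i|j)\ge v$. Under uniform $q$ the learner loses at least $v$ per round, while the fair policy $i=j$ loses nothing.

(b) Keep these losses for the first half. In the second half, give every arm the loss $\mathbf 1\{i_{\le T/2}\in E\}$. Comparing with the policy $i=j$ gives $R\ge\frac T2(\Pr(i_{\le T/2}\in E)-\nu^{\otimes T/2}(E))$ for every set $E$.

(c) Let the first half have zero losses. In environment $a\in\{1,2\}$, all later losses are $0$ if arm $a$ was strictly the most played in the first half, and $1$ otherwise. In one of the two environments the learner fails with probability at least $1/2$. The fair policy that gives all spare probability to $a$ fails with probability $o(1)$. ∎

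The rate in Theorem 1 is optimal up to a factor $\sqrt{\ln K}$. Unconstrained bandits with $M'$ uniform contexts and all $N=K^{M'}$ policies have regret $\Omega(\sqrt{M'KT})$ for $T\ge M'K$ [23]. Append a uniform shift in $\mathbb Z_K$ to the context, and rotate both the losses and the policies by it. The problem is unchanged, and every policy becomes fair. Since there are now $M=M'K$ contexts, this also shows that Theorem 2 is optimal in $M$ and $T$ up to logarithms.

## 7 Discussion

Without knowledge of $q$, fairness conditional on the full history cannot hold almost surely at sublinear regret. What that requirement promises about the schedule can still be kept exactly. At equal shares this makes the schedule's law independent of the users' performance, and it allows square-root policy regret against unbounded memory.

**Future Directions.** Theorem 2 uses the minimax theorem and does not give an efficient algorithm. Up to logarithms, its bound exceeds the known-distribution rate by $\sqrt K$, and we do not know whether this factor is necessary. Our policy-regret guarantee covers reactions to who was selected. It does not cover reactions to which tasks they received.

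**Conclusion.** A system can learn to match tasks to people, under adversarial losses and an unknown task distribution, while no test of its schedule can distinguish it from a fair lottery.

## References

[1] Y. Chen, A. Cuellar, H. Luo, J. Modi, H. Nemlekar, S. Nikolaidis. Fair contextual multi-armed bandits: Theory and experiments. arXiv:1912.08055.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*, 2012.

[4] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

[5] F. Li, J. Liu, B. Ji. Combinatorial sleeping bandits with fairness constraints. *INFOCOM*, 2019.

[6] H. Claure, Y. Chen, J. Modi, M. Jung, S. Nikolaidis. Reinforcement learning with fairness constraints for resource distribution in human-robot teams. arXiv:1907.00313.

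[7] V. Patil, G. Ghalme, V. Nair, Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. arXiv:1907.10516.

[8] A. Slivkins, X. Zhou, K. A. Sankararaman, D. Foster. Contextual bandits with packing and covering constraints. arXiv:2211.07484.

[9] E. Chzhen, C. Giraud, Z. Li, G. Stoltz. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. arXiv:2305.15807.

[10] D. Sarkar, A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.

[11] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Learning adversarial MDPs with stochastic hard constraints. arXiv:2403.03672.

[12] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[13] E. Chzhen, N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.*, 2022.

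[14] B. Ryabko, D. Ryabko. Constructing perfect steganographic systems. arXiv:0809.1593.

[15] J. Hartline, R. Kleinberg, A. Malekian. Bayesian incentive compatibility via matchings. *SODA*, 2011.

[16] M.-C. Chang, M. Bloch. Covert online decision making: From sequential hypothesis testing to stochastic bandits. arXiv:2311.12176.

[17] J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.

[18] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[19] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[20] T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[21] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 1959.

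[22] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[23] A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.
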